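# A Short Proof of the Gradient Norm Rate of Nesterov's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Nesterov's accelerated gradient method for convex functions with an $L$-Lipschitz gradient. Maskan, Zygalakis and Yurtsever proved that, for every step-size $s\le 1/L$, the smallest squared gradient norm among the first $k$ iterates is at most $12\|x_0-x^*\|^2/(s^2k^3)$, and the objective residual is at most $2\|x_0-x^*\|^2/(sk(k+2))$. We obtain both bounds by estimating the objective from above and below at one point per iteration. The proof uses only convexity and the descent inequality. It needs no interpolation lemma, and its algebra consists of expanding two squares.

## 1 Introduction

The progress of a first-order method is usually measured by the objective residual or by the gradient norm. The second measure can be observed while the method runs, but its analysis has generally been harder. Nesterov's accelerated gradient method (NAG) [Nesterov, 1983] is an example. Its $\mathcal O(1/k^2)$ rate for the residual has short textbook proofs. Its $\mathcal O(1/k^3)$ rate for the smallest squared gradient norm was established much later, by Kim and Fessler [2018], through a semidefinite programming certificate.

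Shi et al. [2022] reached the same order through high-resolution ordinary differential equations (HR-ODEs), with the constant $8568$ and step-sizes up to $1/(3L)$. Maskan, Zygalakis and Yurtsever [2023] derived HR-ODEs from a forced Euler–Lagrange equation. Their main result for NAG, Theorem 3.1 of that paper, has the constant $12$ and allows all step-sizes up to $1/L$. Its proof rests on the interpolation inequality

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2. \tag{1}
$$

So does the argument of Diakonikolas and Wang [2022], the simplest earlier proof of the rate that we know. In both, instances of (1) are added to the increment of a Lyapunov function, and the resulting gradient terms are then regrouped.

Our contribution is a proof that needs neither (1) nor the regrouping. We take the comparison point of the textbook $\mathcal O(1/k^2)$ proof and move it by $s\nabla f(x_k)$. With this one change, the textbook computation gives both bounds of Maskan et al. Section 2 explains the choice of the point, and Section 3 states the theorem. Section 4, which is independent of the rest, covers the three continuous-time theorems of Maskan et al. by a single calculation. Complete proofs are in the Appendix.

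**Problem template and notation.** Let $\mathcal F_L$ be the class of convex functions $f:\mathbb R^n\to\mathbb R$ whose gradient is $L$-Lipschitz in the Euclidean norm. We assume that $f$ has a minimizer $x^*$ and write $f^*=f(x^*)$. For a step-size $0<s\le1/L$, integrating the gradient along a segment gives the descent inequality [Nesterov, 2004, Lemma 1.2.3]:

$$
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac1{2s}\|h\|^2\qquad\text{for all }x,h\in\mathbb R^n. \tag{2}
$$

We write $x^+=x-s\nabla f(x)$ and $g_k=\nabla f(x_k)$.

**The NAG algorithm.** Maskan et al. start from $v_0=x_0$ and use the form

$$
x_{k+1}=x_k+\tfrac2k(v_k-x_{k+1})-sg_k,\qquad v_{k+1}=v_k-\tfrac{(k+2)s}{2}\,g_{k+1}.
$$

As in their proof, the first equation is read after multiplication by $k$, so that $x_1=v_0$. With $a_k=(k+1)/2$, the update is

$$
a_kx_k=(a_k-1)\,x_{k-1}^++v_{k-1},\qquad v_k=v_{k-1}-sa_kg_k\qquad(k\ge1). \tag{NAG}
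$$

## 2 Shifting the Comparison Point

This section is motivation, and the proof does not depend on it. Take $s=1$, $x^*=0$ and $f^*=0$, and put $\theta=1/a_k$.

The textbook analysis evaluates $f$ at the point $u=(1-\theta)x_{k-1}^++\theta x^*$. It bounds $f(u)$ from below by the tangent plane at $x_k$, and from above by the values at the two ends of the segment.

Now translate the whole segment by a vector $d$. Each endpoint is the vertex of a quadratic upper bound (2), so the upper estimate rises by only $\frac12\|d\|^2$. The tangent plane rises by $\langle g_k,d\rangle$. The comparison therefore improves by

$$
\langle g_k,d\rangle-\tfrac12\|d\|^2 .
$$

The textbook choice is $d=0$. The best choice is $d=g_k$, which gains $\frac12\|g_k\|^2$. Iteration $k$ carries a weight of order $k^2$, so these gains add up to a bound on $\sum_k k^2\|g_k\|^2$. This is the source of the cubic rate.

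## 3 Gradient Norm and Objective Rates of NAG

The shifted comparison yields one inequality that contains both rates. The proof is in Appendix A.1.

**Theorem 3.1.** *Let $f\in\mathcal F_L$, $0<s\le1/L$ and $v_0=x_0\in\mathbb R^n$. For every $k\ge1$, the iterates of (NAG) satisfy*

$$
2s\,a_k^2\big(f(x_k)-f^*\big)+s^2\sum_{i=1}^{k-1}a_i^2\|\nabla f(x_i)\|^2\le\|x_0-x^*\|^2. \tag{3}
$$

*In particular,*

$$
\min_{0\le i\le k-1}\|\nabla f(x_i)\|^2\le\frac{12\,\|x_0-x^*\|^2}{k^3s^2},
\qquad
f(x_k)-f^*\le\frac{2\,\|x_0-x^*\|^2}{s(k+1)^2}. \tag{4}
$$

Since $(k+1)^2>k(k+2)$, this contains Theorem 3.1 of Maskan et al. [2023], including the endpoint $s=1/L$. Their statement also lists $s=0$, where the bounds are vacuous.

**Remark 3.1.1 (Comparison with earlier proofs).** The table lists what each argument requires.

| Proof | Input besides convexity | Calculation |
|---|---|---|
| Kim and Fessler [2018] | Inequality (1) | Construct a dual feasible point of a semidefinite program. |
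| Maskan et al. [2023, Appendix A.4] | Inequality (1) | Expand a Lyapunov increment, insert (1), and rewrite a quadratic form in $g_k,g_{k+1}$ as a sum of squares. |
| Diakonikolas and Wang [2022, Lemma 2.2 and Theorem 2.3] | Inequality (1) | Expand a potential increment, insert (1) twice, apply the mirror-descent three-point identity, and collect the coefficients of two squared gradients and an inner product. |
| Appendix A.1 | Descent inequality (2) | Bound $f$ on both sides at one point and multiply by $2a_k^2$. |

In our proof, no product of two different gradients has to be tracked. No Lyapunov function has to be proposed in advance either, since it is the left side of the resulting inequality.

**Remark 3.1.2 (The usual momentum form).** Eliminating $v_k$ from (NAG) gives

$$
x_{k+1}=x_k^++\frac{a_k-1}{a_{k+1}}\,(x_k^+-x_{k-1}^+).
$$

Thus $\tilde x_k=x_{k+1}$ is the usual sequence with momentum $k/(k+3)$, started at $x_0$. Applying (3) at $k+1$ shows that (4) also holds for $\tilde x_k$.

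**Remark 3.1.3 (Other momentum parameters).** The proof of (3) uses only $a_1=1$, $a_k\ge1$ and $a_k(a_k-1)\le a_{k-1}^2$. It therefore covers Nesterov's choice $a_k=t_{k-1}$, where $t_0=1$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$. For $s=1/L$, inequality (3) at $k=N+2$ gives the bound of Kim and Fessler [2018],

$$
\min_{0\le j\le N}\|\nabla f(\tilde x_j)\|^2\le\frac{L^2\|x_0-x^*\|^2}{\sum_{j=0}^Nt_j^2}.
$$

Du [2026] shows that this bound is attained for every $N\ge7$ in dimension at least $N-4$. For these parameters, the short argument gives the exact worst case.

## 4 Continuous-Time Counterparts

Write $r=e^{\alpha_t}$, $\beta=\beta_t$ and $g=\nabla f(X_t)$, where $\alpha_t$ and $\beta_t$ are the scaling functions of Maskan et al. Under their scaling conditions, Theorems 2.1, 2.2 and 2.3 of that paper concern, respectively,

$$
\begin{aligned}
\text{(i)}\quad&\ddot X+(r-\dot r/r)\dot X+r^2e^\beta g=-\sqrt s\,r\,\tfrac{d}{dt}(g/r),\\
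\text{(ii)}\quad&\ddot X+(r-\dot r/r)\dot X+r^2e^\beta g=-\sqrt s\,re^{-\beta}\tfrac{d}{dt}(e^\beta g/r),\\
\text{(iii)}\quad&\ddot X+(r+\dot\beta)\dot X+(r^2/\mu)\,g=-\sqrt s\,(r^2/\mu)\,e^{-\beta}\tfrac{d}{dt}(e^\beta g).
\end{aligned}
$$

All three assume $\dot\beta\le r$. Case (ii) also assumes $\ddot\beta\le(r+2\dot r/r)\dot\beta$. In case (iii), $r$ is constant, $\dot\beta\ge0$, and $f$ is $\mu$-strongly convex.

The rates are $\mathcal O(1/B)$, with $B=e^\beta$ in (i) and (iii), and $B=e^\beta+\sqrt s\,\dot\beta/r^2$ in (ii). We take $B>0$, as the rate presupposes. All three follow from the next statement, which is proved in Appendix A.2. Its Lyapunov function is of the kind used by Chen and Luo [2019], and we claim no novelty for it.

**Proposition 4.1.** *Let $f$ be differentiable and $\mu$-strongly convex with $\mu\ge0$, and let $\eta\ge0$. Let $r,B,M$ be positive differentiable functions of time with $\dot B\le rB$ and $0\le\dot M\le\mu rB$. Along any solution of*

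$$
\dot X=r(V-X)-\eta\nabla f(X),\qquad M\dot V=\dot M(X-V)-rB\,\nabla f(X), \tag{5}
$$

*the quantity $B\,(f(X)-f^*)+\frac M2\|V-x^*\|^2$ is nonincreasing. In particular, $f(X_t)-f^*=\mathcal O(1/B)$ in cases (i)–(iii).*

## 5 Related Work

The rates in this paper are known. Besides the works in Remark 3.1.1, Chen, Shi and Yuan [2022] simplified the analysis of Shi et al. [2022] and gave an implicit-velocity version of it. Attouch and Fadili [2022] proved fast decay of the gradients through the Ravine method, by checking the sign of a quadratic form in two consecutive gradients.

The closest work is that of Diakonikolas and Wang [2022]. They also control the residual and a weighted sum of squared gradients together, and the quantity that decreases in our proof is essentially their potential with its distance term included. Their stated constants are $18$ and $4$, in place of $12$ and $2$, for Nesterov's parameters $t_k$.

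Our ingredients have precedents. Comparison at a convex combination of an iterate and a minimizer is standard [Tseng, 2008; Chambolle and Dossal, 2015]. The quantity $f(x)-f^*-\frac s2\|\nabla f(x)\|^2$ appears in potentials for the optimized gradient method [d'Aspremont, Scieur and Taylor, 2021; Park, Park and Ryu, 2023]. Evaluating $f$ at a point displaced by a gradient is the device behind the classical proof of (1) [Nesterov, 2004, Theorem 2.1.5].

What we add is to apply that displacement directly to the comparison point of the acceleration proof, so that two separate calculations become one. Berg Thomsen et al. [2026] simplify proofs in a different sense, by reducing the number of active inequalities in a semidefinite certificate. We shorten the derivation and do not claim a sparser certificate.

## 6 Conclusion

The cubic gradient norm rate of NAG follows from the textbook proof of its objective rate once the comparison point is chosen optimally. This gives the theorem of Maskan et al. with the constant $12$, the full range of step-sizes, and a slightly smaller objective bound. We have not treated their stochastic extensions. Our argument also completes a Euclidean square, and a version for other norms would need a substitute for that step.

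## A Appendix

### A.1 Proof of Theorem 3.1

Replace $f$ by $x\mapsto s\,(f(x^*+x)-f^*)$ and translate the iterates by $-x^*$. We may then assume $s=1$, $L\le1$, $x^*=0$ and $f^*=0$.

Put $m(x)=f(x)-\frac12\|\nabla f(x)\|^2$. With $h=d-\nabla f(x)$, the descent inequality (2) reads

$$
f(x^++d)\le m(x)+\tfrac12\|d\|^2. \tag{6}
$$

Taking $d=0$ gives $m\ge0$, and taking $x=0$ gives $f(d)\le\frac12\|d\|^2$.

Fix $k\ge1$, and write $a=a_k\ge1$ and $g=g_k$. By (NAG), we have $v_{k-1}=v_k+ag$ and

$$
z:=x_k-\tfrac1a\,v_k=\big(1-\tfrac1a\big)\big(x_{k-1}^++g\big)+\tfrac1a\,g .
$$

Bound $f(z)$ from below by the tangent plane at $x_k$, and from above by convexity and (6):

$$
f(x_k)-\tfrac1a\langle g,v_k\rangle
\;\le\; f(z)
\;\le\;\big(1-\tfrac1a\big)f(x_{k-1}^++g)+\tfrac1a f(g)
\;\le\;\big(1-\tfrac1a\big)m(x_{k-1})+\tfrac12\|g\|^2 .
$$

Multiply by $2a^2$. Since $2a\langle g,v_k\rangle+a^2\|g\|^2=\|v_{k-1}\|^2-\|v_k\|^2$, we obtain

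$$
E_k:=2a_k^2f(x_k)+\|v_k\|^2\;\le\;2a_k(a_k-1)\,m(x_{k-1})+\|v_{k-1}\|^2 .
$$

For $k=1$, the right side is $\|x_0\|^2$. For $k\ge2$, we have $a_k(a_k-1)=(k^2-1)/4\le a_{k-1}^2$ and $m\ge0$, so the right side is at most $E_{k-1}-a_{k-1}^2\|g_{k-1}\|^2$. Summing proves (3).

The objective bound in (4) follows from (3) because $2a_k^2=(k+1)^2/2$. For $k\ge2$, the gradient bound follows from (3) because

$$
\sum_{i=1}^{k-1}a_i^2=\frac14\Big(\frac{k^3}3+\frac{k^2}2+\frac k6-1\Big)\ge\frac{k^3}{12}.
$$

For $k=1$, it follows from $\|g_0\|\le L\|x_0\|\le\|x_0\|$. $\qquad\blacksquare$

### A.2 Proof of Proposition 4.1

Assume $x^*=0$ and $f^*=0$. By (5),

$$
\frac d{dt}\Big(Bf(X)+\frac M2\|V\|^2\Big)
=\dot Bf(X)-rB\langle g,X\rangle+\frac{\dot M}2\big(\|X\|^2-\|V-X\|^2\big)-\eta B\|g\|^2 .
$$

By the assumptions on $\dot B$ and $\dot M$, this is at most $rB\big(f(X)+\frac\mu2\|X\|^2-\langle g,X\rangle\big)$, which is nonpositive by $\mu$-strong convexity.

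To treat (i)–(iii), define $V=X+(\dot X+\eta g)/r$. This is the first equation in (5).

In (i) and (ii), take $\eta=\sqrt s$, $M=1$ and $\mu=0$. Differentiating $V$ and using the ODE gives $\dot V=-rBg$. In (i), $\dot B=\dot\beta B\le rB$. In (ii),

$$
\dot B=\dot\beta e^\beta+\sqrt s\,r^{-2}\big(\ddot\beta-2\dot\beta\,\dot r/r\big)\le rB .
$$

In (iii), take $\eta=\sqrt s\,r^2/\mu$ and $M=\mu B$. The ODE gives $\dot V=\dot\beta(X-V)-(r/\mu)g$, which is the second equation in (5). The conditions on $\dot B$ and $\dot M$ follow from $0\le\dot\beta\le r$. $\qquad\blacksquare$
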